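# The quantum query complexity of cross-validated ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Yu, Gao and Wen for ridge regression chooses among $L$ values of the hyperparameter $\alpha$ by $K$-fold cross-validation. It takes time $\tilde O(L\kappa^5/\epsilon^4)$ when $K=\Omega(\kappa^2)$. In the same input model and range of $K$, we estimate the cross-validation error at all admissible $\alpha$ simultaneously with $O(\kappa/\epsilon)$ queries, which is optimal. We need no assumption on the singular values of the data or on the quality of the fit. We also determine the dependence on $K$. Estimating one value of the error takes $\Theta(\kappa\min\{\kappa,1+\kappa^2/K\}/\epsilon)$ queries. Choosing $\alpha$ has four regimes as $K$ grows, with complexities $\tilde\Theta(\kappa^2/\epsilon)$, $\tilde\Theta(\kappa^3/(K\epsilon))$, $\Theta(\kappa^2/(\sqrt K\epsilon))$ and zero. The gate counts exceed the query counts by polylogarithmic factors.

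## 1 Introduction

Regression was one of the first learning tasks to which the linear-system algorithm of Harrow, Hassidim and Lloyd [1] was applied [2]. Given a design matrix $X\in\mathbb R^{N\times M}$ and responses $y\in\mathbb R^N$, *ridge regression* (RR) [3] fits the parameters $w=(X^TX+\alpha I)^{-1}X^Ty$. Its predictions depend on the hyperparameter $\alpha$, which is commonly chosen by $K$-fold cross-validation.

Liu and Zhang [4] gave a quantum algorithm for RR with a prescribed $\alpha$. Yu, Gao and Wen (YGW) [5] introduced quantum cross-validation for dense matrices with bounded entries. They assume that $M=\Theta(N)$, that the nonzero singular values are at least $(N+M)/\kappa$, that $K=\Omega(\kappa^2)$, and that the model predicts well. They compare $L$ candidates $\alpha=\Omega(NM/\kappa^2)$ to accuracy $\epsilon$ in time $\tilde O(L\kappa^5/\epsilon^4)$, and this step dominates their algorithm.

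Much has since been improved. Qubitization [6] supersedes their parallel Hamiltonian simulation. Chakraborty, Morolia and Peduri [7] prepare $|w\rangle$ for a given $\alpha$ at a cost nearly linear in $\kappa$, and query-optimal linear-system solvers are available [8], [9]. For choosing $\alpha$, Shao and Xiang [10] use the L-curve and, for low-rank matrices, generalized cross-validation, at cost $\tilde O(\sqrt L\kappa^2/\epsilon^2)$. Chen et al. [11] compare training residuals. Neither paper evaluates the $K$-fold error. Rebuilding the YGW procedure with singular value transformation [12] and minimum finding [13] would give $\tilde O(\sqrt L\kappa^2/\epsilon)$. We know of no earlier lower bound for quantum cross-validation.

Here we determine the query complexity of the problem. Let the entries of the data be bounded by one, and define $\kappa$ by letting the smallest candidate be $NM/\kappa^2$. Theorems 2–4 give the following bounds, where $c_1$ and $C_0$ are absolute constants.

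| Number of folds | Estimating the error | Choosing $\alpha$ |
|---|---|---|
| $2\le K\le\kappa$ | $\kappa^2/\epsilon$ | $\kappa^2/\epsilon$ |
| $\kappa\le K\le\kappa^2$ | $\kappa^3/(K\epsilon)$ | $\kappa^3/(K\epsilon)$ |
| $\kappa^2\le K\le\kappa^2/(C_0\epsilon)$ | $\kappa/\epsilon$ | $\kappa^2/(\sqrt K\epsilon)$ |
| $K\ge\kappa^2/(c_1\epsilon)$ | $\kappa/\epsilon$ | $0$ |

With two candidates, every entry is tight up to a constant factor. The upper bounds hold for any candidate set, even a continuum, at the price of a factor $O(\log^5(2\kappa))$ in the first two rows only. In the range of YGW, we thus remove $L$ from the query count and reach the optimal powers of $\kappa$ and $1/\epsilon$. For $K\gg\kappa^2$, choosing the best of all candidates is cheaper than evaluating the smallest one.

Some caveats apply. We assume coherent access to the entries, as YGW do. We claim no exponential speedup, since RR has quantum-inspired classical algorithms [14]. Our lower bounds are worst-case over the data and the candidates, with a fixed partition into folds and large dimensions. They concern the problem without a promise on singular values, which is the problem our algorithms solve.

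## 2 Review of ridge regression and cross-validation

Let $X\in[-1,1]^{N\times M}$ and $y\in[-1,1]^N$. As in [5], $y$ is balanced, and we take $\|y\|^2\ge N/2$. Any smaller positive constant would also do. The rows are split into $K\ge2$ consecutive folds of equal size. Let $P_l$ project onto fold $l$, and put $X_{-l}=(I-P_l)X$. The held-out predictions and their error are

$$
\hat y=\sum_{l=1}^K P_lX(X_{-l}^TX_{-l}+\alpha I)^{-1}X_{-l}^Ty,
\qquad
E=\frac{\|y-\hat y\|^2}{\|y\|^2+\omega\|\hat y\|^2}.
$$

The choice $\omega=1$ is the error function of YGW. The choice $\omega=0$ is the usual normalized residual sum of squares. All our results hold for both.

Fix $\kappa\ge1$ and $0<\epsilon\le1$. We parametrize $\alpha\ge NM/\kappa^2$ by $s=\sqrt{NM/\alpha}\in[0,\kappa]$. The value $s=0$ stands for $\alpha=\infty$, where $\hat y=0$ and $E=1$. Put

$$
h=\kappa^2/K,\qquad \nu=\min\{\kappa,1+h\}.
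$$

We consider two tasks, each to be solved with probability at least $2/3$.

- **Estimation.** Output $\tilde E(s)$ with $|\tilde E(s)-E(s)|\le\epsilon(1+E(s))$.
- **Selection.** Given a closed set of candidates $\mathcal S\subseteq[0,\kappa]$ containing $\kappa$, output $\hat s\in\mathcal S$ with $E(\hat s)\le E^*+\epsilon(1+E^*)$, where $E^*=\min_{\mathcal S}E$.

For $\omega=1$ we have $E\le2$, so these are additive guarantees.

Write $A=X/\sqrt{NM}$, $A_{-l}=(I-P_l)A$ and $b=y/\sqrt N$. Define

$$
R=(I+s^2AA^T)^{-1},\qquad G_l=(I+s^2A_{-l}^TA_{-l})^{-1},
$$

$$
\hat A=\bigoplus_l A_{-l},\qquad \hat G=\bigoplus_lG_l,\qquad C=\sqrt K\sum_l\langle l|\otimes P_lA .
$$

The matrices $A,\hat A,C$ have norm at most one. The training residual is $r=Rb$, the held-out prediction is $p=\hat y/\sqrt N$, and the held-out residual is $e=b-p$. With $|+\rangle$ the uniform superposition of the folds,

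$$
p=s\,C\,(s\hat G\hat A^T)(|+\rangle\otimes b), \tag{1}
$$

$$
e=r+hg,\qquad g:=(s/\kappa)^2\,C\hat GC^Tr. \tag{2}
$$

Equation (1) restates the definition. Equation (2) is a form of the classical leave-out identity [15]. To check it, let $x=s^2(I+s^2A^TA)^{-1}A^Tb$ and $x_l=s^2G_lA_{-l}^Tb$. Then $r=b-Ax$, and subtracting the normal equations gives $G_l^{-1}(x-x_l)=s^2A^TP_lr$. Hence

$$
P_le=P_lr+s^2P_lAG_lA^TP_lr,
$$

and summing over $l$ proves (2).

We also need to know how the training error varies. For a real matrix $F$, set

$$
S_F=\begin{pmatrix}0&F\\-F^T&0\end{pmatrix},\qquad J_F=I+sS_F.
$$

For $k=2,3$, define

$$
u_k(s)=(1+s)S_AJ_A^{-k}\binom b0,\qquad
I_k(s)=\int_s^\kappa\frac{4t}{(1+t)^2}\|u_k(t)\|^2\,dt .
$$

Let $b$ have coefficients $\beta_i$ in an orthonormal eigenbasis of $AA^T$ with eigenvalues $\lambda_i$. For real $s$,

$$
\|u_k(s)\|^2=(1+s)^2\sum_i\frac{\beta_i^2\lambda_i}{(1+s^2\lambda_i)^k}.
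$$

Differentiating $\|r\|^2$ and $\|b-r\|^2$ in the same basis gives

$$
\|r(s)\|^2-\|r(\kappa)\|^2=I_3(s),\qquad
\|b-r(\kappa)\|^2-\|b-r(s)\|^2=I_2(s)-I_3(s).
$$

In particular, $0\le I_3\le I_2\le2$.

Let $V_{\rm tr}=\|b\|^2+\omega\|b-r\|^2\in[1/2,2]$, and let $E_{\rm tr}=\|r\|^2/V_{\rm tr}$ be the training error. With $\theta=\omega E_{\rm tr}(\kappa)\in[0,1]$, we obtain

$$
\Phi(s):=E_{\rm tr}(s)-E_{\rm tr}(\kappa)
=\frac{(1-\theta)I_3(s)+\theta I_2(s)}{V_{\rm tr}(s)}\ \ge0. \tag{3}
$$

## 3 Quantum algorithm

A *query* is a call to one of the oracles of [5],

$$
O_X:|i,j,0\rangle\mapsto|i,j,x_{ij}\rangle,\qquad O_y:|i,0\rangle\mapsto|i,y_i\rangle,
$$

or to its inverse. "Polylogarithmic" refers to $NM\kappa/\epsilon$. We treat arithmetic and rotations as exact, since finite precision changes only the polylogarithmic factor in the gate count.

Call a matrix *accessible* if, after division by an absolute constant, it is a block of a circuit with $O(1)$ queries and polylogarithmically many gates. For $\tau\ge1$, a matrix or vector has *cost $\tau$* if it is given in the form

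$$
UT^{-1}V,\qquad U,\ V,\ T/\tau\ \text{accessible},\qquad \|T^{-1}\|=O(1).
$$

Our algorithms never approximate $T^{-1}$, which is how they avoid logarithmic losses.

For $c\in[0,\kappa]$, put $\tau=1+c$ and $\mathcal D_c=\{s\in\mathbb C:|s-c|\le\tau/2\}$. A vector function $u(s)$ is *admissible at $c$* if it is holomorphic near $\mathcal D_c$, real for real $s$, and of cost $\tau$ on $\mathcal D_c$. The constants must be uniform in $s$, and the circuits take $s$ as an input register.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $c\in[0,\kappa]$ and $\tau=1+c$.*

*(a) Sums and products of a constant number of matrices of cost $\tau$ have cost $\tau$. If $u$ is admissible at $c$, then $\sum_j\gamma_ju(s_j)$ has cost $\tau$ for any polylogarithmically many $s_j\in\mathcal D_c$ and $\sum_j|\gamma_j|\le1$.*

*(b) The functions $b,r,g,e/\nu,p/\nu,u_2,u_3$ are admissible at $c$.*

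*(c) For $s\in\mathcal D_c$ and $k=2,3$, we have $\|u_k(c)\|/16\le\|u_k(s)\|\le96\|u_k(c)\|$.*

**Lemma 2.** *The norm of a vector of cost $\tau$ can be estimated within $\eta>0$, with failure probability $\delta\le1/2$, using $O(\tau\eta^{-1}\log(1/\delta))$ queries.*

Our main tool extends Lemma 2 from one vector to a curve of vectors. Its error at each point is governed by the norm at that point, even when the curve is much larger nearby. The proof is in Appendix C.

**Theorem 1 (Curve estimation).** *Let $u$ be admissible at $c$, and let $\tau=1+c$. Suppose $\|u\|\le\Lambda f$ on $\mathcal D_c$, for known $f>0$ and $\Lambda\ge1$. For $0<\eta\le1$ and $\delta\le1/2$, a quantum algorithm using*

$$
O\!\left(\frac{\tau}{f\eta}\log^5(2\Lambda)\log\frac1\delta\right)
$$

*queries outputs a polynomial $\pi$ such that, with probability at least $1-\delta$,*

$$
\big|\pi(s)-\|u(s)\|^2\big|\le\eta\big(f^2+\|u(s)\|^2\big)
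\quad\text{for all real }s\text{ with }|s-c|\le\tau/16 .
$$

Both algorithms use the same cover of $[0,\kappa]$. For each $j\ge0$ with $\tau_j:=(1+\kappa)(15/16)^j\ge1$, let

$$
s_j=\tau_j-1,\qquad \mathcal I_j=[s_j-\tau_j/16,\ s_j]\cap[0,\kappa].
$$

We make $O(1)$ calls to Lemma 2 and Theorem 1 on $\mathcal I_j$, with center $c=s_j$. Each has failure probability a small constant times $2^{-j}$, so all calls succeed together with probability at least $2/3$. We condition on this event, and we use

$$
\sum_j(j+1)^2\tau_j=O(\kappa). \tag{4}
$$

### 3.1 Algorithm 1: estimating the whole error curve

Let $\eta$ be a small constant times $\epsilon$.

(1) On each $\mathcal I_j$, apply Theorem 1 to $e/\nu$, $p/\nu$ and $b/\nu$, with $f=1/\nu$ and accuracy $\eta$. Admissible functions have norm $O(1)$, so we may take $\Lambda=O(\nu)$.

(2) Substitute the resulting estimates into $E=\|e\|^2/(\|b\|^2+\omega\|p\|^2)$. Output this piecewise rational function $\tilde E$.

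### 3.2 Complexity of algorithm 1

**Theorem 2.** *For every $K\ge2$, algorithm 1 solves the estimation task at all $s\in[0,\kappa]$ simultaneously with*

$$
O\big(\kappa\nu\,\epsilon^{-1}\log^5(2\nu)\big)
$$

*queries. This is $O(\kappa/\epsilon)$ when $K=\Omega(\kappa^2)$. For a constant number of values of $s$, $O(\kappa\nu/\epsilon)$ queries suffice for every $K$.*

*Proof.* Step (1) gives $\|v\|^2$ within $\eta(1+\|v\|^2)$ for $v=e,p,b$. The denominator $V=\|b\|^2+\omega\|p\|^2$ is at least $(1+\omega\|p\|^2)/2$. Its error is therefore at most $6\eta V$, and the error of the numerator is at most $\eta V(2+E)$. The quotient has error $O(\eta)(1+E)$. The query bound follows from Theorem 1 and (4).

For one value of $s$, apply Lemma 2 to the same three vectors with accuracy $\eta/(2\nu)$. This gives the same error bounds. ∎

### 3.3 Algorithm 2: selecting $\alpha$

When $h$ is small, $E$ is within $O(h)$ of the training error, which is smallest at $s=\kappa$. A candidate can therefore compete with $\kappa$ only if $\Phi(s)=O(h)$. Since $\Phi$ is built from squared norms, it is then enough to know those norms within $\epsilon/\sqrt h$.

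Choose a small constant $c_1>0$, and then a constant $c_2>0$ much smaller than $c_1$.

(1) If $h\le c_1\epsilon$, return $\kappa$. If $h>1$, run algorithm 1 with accuracy $\epsilon/3$ and return a candidate minimizing $\tilde E$. Otherwise put $\eta=c_2\epsilon/\sqrt h$ and $\eta_j=\eta/(j+1)$, and continue.

(2) Estimate the Gram matrix of $b,r(s),g(s)$ within $O(\eta)$ for all $s$. To do so, apply Theorem 1 with $f=1$ and $\Lambda=O(1)$ to these vectors and their pairwise sums. Also estimate $\|r(\kappa)\|$ within $\eta$ by Lemma 2.

(3) For each $j$ and $k=2,3$, obtain a nonnegative estimate of $\|u_k(s_j)\|$ within $\eta_j$ by Lemma 2. Let $f$ be this estimate plus $\eta_j$. Apply Theorem 1 to $u_k$ with this $f$, with $\Lambda=96$, and with accuracy $\eta_j/f$. Integrate the results to estimate $I_2(s)$ and $I_3(s)$.

(4) Compute estimates of $D:=E-E_{\rm tr}$ and of $V_{\rm tr}$ from the Gram matrix. Compute an estimate of $\theta$ from those of $\|r(\kappa)\|$ and $V_{\rm tr}(\kappa)$, and an estimate of $\Phi$ from (3). Return a candidate minimizing the resulting estimate of

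$$
E(s)-E(\kappa)=\Phi(s)+D(s)-D(\kappa). \tag{5}
$$

The minimizations are classical and are carried out interval by interval.

### 3.4 Complexity of algorithm 2

**Theorem 3.** *For every candidate set, algorithm 2 solves the selection task with*

$$
\begin{cases}
O\big(\kappa\nu\,\epsilon^{-1}\log^5(2\nu)\big)&\text{queries if }h>1,\\
O\big(\kappa\sqrt h/\epsilon\big)&\text{queries if }c_1\epsilon<h\le1,\\
0&\text{queries if }h\le c_1\epsilon .
\end{cases}
$$

*For a constant number of candidates, the logarithmic factor can be omitted.*

*Proof.* The case $h>1$ follows from Theorem 2, because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Assume $h\le1$.

For $s\in[0,\kappa]$, the vectors $b,r,g$ have norm at most one. By (2), $D$ is a quotient of fixed polynomials in $h$ and their Gram matrix. The numerator vanishes at $h=0$, and the denominator $VV_{\rm tr}$ is at least $1/4$. Hence $D=O(h)$, and step (2) determines $D$ within $O(h\eta)$.

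By (3) and (5), $E(\kappa)\le E(s)+O(h)$ for every $s$. This settles the case $h\le c_1\epsilon$. In the remaining case, $\eta\le(c_2/c_1)\sqrt h$.

In step (3) we have $\|u_k(s_j)\|\le f\le\|u_k(s_j)\|+2\eta_j$ and $f\ge\eta_j$. By Lemma 1(c), Theorem 1 applies. It gives $\|u_k(s)\|^2$ on $\mathcal I_j$ within

$$
O(\eta_jf)=O\big(\eta_j\|u_k(s)\|+\eta_j^2\big).
$$

The measure $4t(1+t)^{-2}dt$ has mass $O(1)$ on each $\mathcal I_j$, and $\sum_j\eta_j^2=O(\eta^2)$. By Cauchy–Schwarz, the error in $I_k(s)$ is $O(\eta\sqrt{I_k(s)}+\eta^2)$.

The error in $\theta$ is $O(\eta\sqrt\theta+\eta^2)$, and the error in $V_{\rm tr}$ is $O(\eta)$. The numerator of (3) is therefore known within

$$
O\big(\eta\sqrt{I_3}+\eta\theta\sqrt{I_2}+\eta\sqrt\theta\,I_2+\eta^2\big).
$$

That numerator is at least $\max\{I_3,\theta I_2\}$, while $I_2\le2$ and $\theta\le1$. Thus $\Phi$ is known within $O(\eta\sqrt\Phi+\eta^2)$.

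For a candidate $s$, let $\rho(s)=E(s)-E^*$. Since $E(\kappa)\ge E^*$, equation (5) gives $\Phi(s)\le\rho(s)+O(h)$. The estimate of (5) therefore has error $O(\eta\sqrt{\rho(s)+h})$. Comparing the output $\hat s$ with a true minimizer gives $\rho(\hat s)=O(\eta\sqrt{\rho(\hat s)+h})$. Hence

$$
\rho(\hat s)=O(\eta^2+\eta\sqrt h)=O(c_2\epsilon),
$$

which is at most $\epsilon$ for small $c_2$.

The calls on $\mathcal I_j$ use $O((j+1)^2\tau_j/\eta)$ queries. By (4), the total is $O(\kappa/\eta)=O(\kappa\sqrt h/\epsilon)$. ∎

### 3.5 The whole algorithm and its optimality

The quantum part of both algorithms consists of phase estimation on accessible Hermitian matrices, so each query is accompanied by polylogarithmically many gates. The functions to be minimized have classical descriptions and can be evaluated at any point in polylogarithmic time. A list of $L$ candidates thus adds $\tilde O(L)$ classical operations and no queries. The selected $\alpha$ can then be passed to a state-preparation algorithm such as [7], under the hypotheses of that algorithm.

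The following theorem, proved in Appendix D, supplies the matching lower bounds.

**Theorem 4.** *There are constants $\epsilon_0,C_0>0$ with the following property. Let $\kappa\ge8$, $K\ge2$ and $\epsilon\le\epsilon_0$. Let $N,M\ge C_0\kappa^{16}/\epsilon^4$, with $2K\mid N$ and $4(K-1)\mid M$.*

*(i) Estimating the single value $E(\kappa)$ requires $\Omega(\kappa\nu/\epsilon)$ queries.*

*(ii) Selection from $\{0,\kappa\}$ requires $\Omega(\kappa\nu/\epsilon)$ queries if $h>1$. It requires $\Omega(\kappa\sqrt h/\epsilon)$ queries if $C_0\epsilon\le h\le1$.*

In particular, one may take $M=N$.

## 4 Conclusions

We have determined how the quantum query complexity of cross-validated RR depends on the regularization, the accuracy and the number of folds. In the setting of YGW, the whole error curve costs $\Theta(\kappa/\epsilon)$ queries, the same as its hardest single point. More folds make selection easier, with transitions at $K\asymp\kappa$, $K\asymp\kappa^2$ and $K\asymp\kappa^2/\epsilon$. It remains open whether any logarithmic factor in $\nu$ is necessary for large candidate sets when $K\ll\kappa^2$.

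## Appendix A: Proof of Lemma 1

We use the standard rules for sums, products and linear combinations of block-encodings [12].

**(a)** Sums are represented using $T_1\oplus T_2$. For products,

$$
U_2T_2^{-1}V_2\,U_1T_1^{-1}V_1=
\begin{pmatrix}0&U_2\end{pmatrix}
\begin{pmatrix}T_1&0\\-V_2U_1&T_2\end{pmatrix}^{-1}
\binom{V_1}{0},
$$

and the inverse in the middle has norm $O(1)$.

For $\sum_j\gamma_ju(s_j)$, take $T=\bigoplus_jT(s_j)$ and

$$
V=\sum_j\sqrt{|\gamma_j|}\,|j\rangle\otimes V(s_j),\qquad
U=\sum_j\sqrt{|\gamma_j|}\,e^{i\arg\gamma_j}\langle j|\otimes U(s_j).
$$

The different values of $j$ share the same $O(1)$ oracle calls.

**(b)** To block-encode $A$, start from $|j\rangle$ and prepare a uniform superposition of rows $i$. Rotate a flag qubit to amplitude $x_{ij}$, uncompute $x_{ij}$, and project the column register onto the uniform state. The resulting amplitude is $x_{ij}/\sqrt{NM}$.

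The same method gives $b$. Rejecting the rows of fold $l$, controlled on $l$, gives $\hat A$. For $C$, start from $|l,j\rangle$ and extend $|l\rangle$ to the uniform superposition of the rows $i=(l,i')$ of fold $l$. The amplitude is then $x_{ij}\sqrt{K/(NM)}$, as required. So $A,\hat A,C,b$ are accessible, and they have cost $\tau$ with $T=I$.

Let $F$ be $A$ or $\hat A$. The matrix $S_F$ is normal, with eigenvalues $\lambda\in i[-1,1]$. For these,

$$
|1+c\lambda|\ge\max\{1,\ |\lambda|\tau/\sqrt2\}.
$$

On $\mathcal D_c$ we therefore have $|(s-c)\lambda|\le|1+c\lambda|/\sqrt2$, which gives

$$
\frac14\le\frac{|1+s\lambda|}{|1+c\lambda|}\le2. \tag{6}
$$

Thus $J_F^{-1}$ is holomorphic near $\mathcal D_c$, and on $\mathcal D_c$ it has norm at most $4$ and cost $\tau$. With $G_F=(I+s^2F^TF)^{-1}$,

$$
J_F^{-1}=\begin{pmatrix}(I+s^2FF^T)^{-1}&-sFG_F\\ sG_FF^T&G_F\end{pmatrix}.
$$

Hence $R$, $\hat G$ and $s\hat G\hat A^T$ have cost $\tau$.

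Equations (1) and (2) are rational identities, so they hold for complex $s$. Since $|s|\le2\kappa$ on $\mathcal D_c$, they show that $r$, $g$, $p/\kappa$ and $e/(1+h)$ are admissible. As $e+p=b$ and $\nu\ge1$, both $e/\nu$ and $p/\nu$ are admissible. For $u_k$, use

$$
(1+s)S_AJ_A^{-1}=S_AJ_A^{-1}+I-J_A^{-1}.
$$

**(c)** Expand $u_k$ in an orthonormal eigenbasis of $S_A$. Apply (6) and $1/2\le|1+s|/\tau\le3/2$ to each coordinate. ∎

## Appendix B: Proof of Lemma 2

The bordered matrix below is in the spirit of Dalzell's augmented linear system [16], and the search follows Lin and Tong [17]. Transducers [18] are another general way to avoid logarithmic losses.

We use the following consequence of qubitization [6] and phase estimation. If $H$ is Hermitian and $H/\tau$ is accessible, then $H$ can be measured to accuracy $\Delta$, with failure probability $1/100$, using $O(\tau/\Delta)$ queries.

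Let $v=UT^{-1}V$, and put

$$
H=\begin{pmatrix}0&T\\T^\dagger&0\end{pmatrix},\qquad
Y=\beta\begin{pmatrix}V&0\\0&U^\dagger\end{pmatrix}.
$$

Choose the constant $\beta>0$ so that $\|H^{-1}Y\|\le1/30$ and $a:=\beta^2\|v\|\le1$. Then

$$
Y^\dagger H^{-1}Y=\beta^2\begin{pmatrix}0&v^\dagger\\v&0\end{pmatrix}
$$

has eigenvectors $\phi_\pm=(1,\pm v/\|v\|)/\sqrt2$ with eigenvalues $\pm a$. If $v=0$, use any unit vector in place of $v/\|v\|$.

For $t\in[0,1]$, define

$$
H_t=\begin{pmatrix}tI&Y^\dagger\\Y&H\end{pmatrix},\qquad
\psi_\pm=\binom{\phi_\pm}{-H^{-1}Y\phi_\pm},\qquad \mu_\pm=t\mp a.
$$

The matrix $H_t/\tau$ is accessible, and $H_t\psi_\pm=(\mu_\pm\phi_\pm,0)$. Hence $\|(H_t-\mu_\pm)\psi_\pm\|\le|\mu_\pm|/30$.

Suppose $\mu_\pm\ne0$. The component of $\psi_\pm$ on eigenvalues farther than $|\mu_\pm|/2$ from $\mu_\pm$ then has norm at most $1/15$. The corresponding component of $(\phi_\pm,0)$ has norm at most $1/15+1/30=1/10$.

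Measure $H_t$ to accuracy $\Delta/4$ in the known basis state $\psi_0=(\phi_++\phi_-,0)/\sqrt2$.

- If $a\le t-\Delta$, both $\mu_\pm$ are at least $\Delta$. The weight of $\psi_0$ on eigenvalues below $\Delta/2$ is at most $(\sqrt2/10)^2$. A negative outcome has probability at most $0.03$.
- If $a\ge t+\Delta$, let $\Pi$ project onto the eigenvalues at most $-\Delta/2$. Then $\|\Pi\psi_0\|\ge|\langle\Pi(\phi_+,0),\psi_0\rangle|\ge1/\sqrt2-1/10$. A negative outcome has probability greater than $1/3$.

Repetition distinguishes the two cases with failure probability $\delta'$, using $O(\tau\Delta^{-1}\log(1/\delta'))$ queries.

Now maintain an interval containing $a$, starting from $[0,1]$. Let $t$ be its midpoint and $4\Delta$ its length. Either answer of the test lets us discard an outer quarter. Stop when the length is at most $\beta^2\eta$. Give the $k$th test from the end failure probability $\delta2^{-k}$. The total number of queries is

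$$
O\Big(\frac\tau\eta\sum_{k\ge1}(3/4)^k\big(k+\log(1/\delta)\big)\Big)
=O\Big(\frac\tau\eta\log\frac1\delta\Big).\qquad∎
$$

## Appendix C: Proof of Theorem 1

It suffices to obtain error $O(\eta)$ in place of $\eta$. Put

$$
z=4(s-c)/\tau,\qquad \bar u(z)=u(s)/f,\qquad
\ell=\lceil\log_2(2\Lambda)\rceil,\qquad d=\lceil\log_2(4\Lambda/\eta)\rceil.
$$

Then $\|\bar u\|\le\Lambda$ for $|z|\le2$, and we need estimates for real $|z|\le1/4$.

**1. Reduction to a quadratic form.** The Taylor coefficients $a_n$ of $\bar u$ are real and satisfy $\|a_n\|\le\Lambda2^{-n}$. Let $\zeta=e^{2\pi i/d}$, and let $W$ be the real matrix with columns

$$
W_k=\frac1d\sum_{j=0}^{d-1}\zeta^{-jk}\bar u(\zeta^j)=\sum_{n\equiv k\ (\mathrm{mod}\ d)}a_n,\qquad 0\le k<d.
$$

For $x(z)=(1,z,\dots,z^{d-1})^T$ and $|z|\le1$,

$$
\|\bar u(z)-Wx(z)\|\le2\sum_{n\ge d}\|a_n\|\le\eta. \tag{7}
$$

For any $x\in\mathbb R^d$, we have $Wx=\sum_j\gamma_j\bar u(\zeta^j)$ with $\gamma_j=d^{-1}\sum_kx_k\zeta^{-jk}$. Parseval's identity and Cauchy–Schwarz give $\sum_j|\gamma_j|\le\|x\|$. Hence $\|W\|\le\Lambda$. By Lemma 1(a), $fWx/2$ has cost $\tau$ whenever $\|x\|\le2$.

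Let $Q=I+W^TW$. Suppose we know a matrix $P\succeq Q$, and write $P=B^TB$ with $B$ upper triangular. The vectors $x=B^{-1}(|j\rangle\pm|k\rangle)$ satisfy

$$
\|x\|^2+\|Wx\|^2=x^TQx\le4 .
$$

By Lemma 2 and polarization, any entry of $B^{-T}QB^{-1}$ can be estimated within $\xi$, with failure probability $\delta'$, using

$$
O\big(\tau(f\xi)^{-1}\log(1/\delta')\big) \tag{8}
$$

queries.

**2. Preconditioning.** We use recursive preconditioning, as in covariance estimation [19]. Start with $P=2\Lambda^2I\succeq Q$. Estimate all entries of $B^{-T}QB^{-1}$ within $1/(4d)$, keeping the estimate symmetric. This gives a matrix $\tilde Q$ with $-P/4\preceq\tilde Q-Q\preceq P/4$. The update $P'=\tilde Q+P/4$ satisfies

$$
Q\preceq P'\preceq Q+P/2.
$$

After $2\ell$ rounds,

$$
Q\preceq P\preceq2Q+2\Lambda^24^{-\ell}I\preceq3Q.
$$

Give each estimate failure probability $\delta/(4\ell d^2)$. By (8), this stage uses $O(\tau f^{-1}\ell d^4\log(1/\delta))$ queries. This is within the claimed bound, because $d^4=O(\ell^4/\eta)$.

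**3. Estimation with unequal precisions.** With the final $B$, estimate entry $(j,k)$ of $B^{-T}QB^{-1}$ within

$$
\xi_{jk}=\eta\,\ell^{-2}\,2^{(j+k)/\ell},
$$

with failure probability $\delta2^{-j-k-3}$. The two stages together fail with probability at most $\delta$. Since

$$
\sum_{j,k\ge0}(1+j+k)2^{-(j+k)/\ell}=O(\ell^3),
$$

this stage uses $O(\tau\ell^5(f\eta)^{-1}\log(1/\delta))$ queries.

Fix a real $z$ with $|z|\le1/4$. Write $x=x(z)$ and $m=Bx$. Then $\|m\|\ge1$ and $\|B\|\le\sqrt6\Lambda$. Because $B$ is upper triangular, $m_k$ depends only on the coordinates $z^k,z^{k+1},\dots$ of $x$. Thus $|m_k|\le3\Lambda4^{-k}$, and

$$
|m_k|\le3\|m\|\min\{1,\Lambda4^{-k}\}
\le3\|m\|(\Lambda4^{-k})^{1/\ell}
\le6\|m\|4^{-k/\ell}.
$$

The error in $x^TQx=m^T(B^{-T}QB^{-1})m$ is therefore at most

$$
\sum_{j,k}\xi_{jk}|m_j||m_k|
\le36\eta\,\ell^{-2}\|m\|^2\Big(\sum_{k\ge0}2^{-k/\ell}\Big)^2
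=O(\eta\|m\|^2).
$$

Moreover, $\|m\|^2\le3x^TQx=O(1+\|\bar u(z)\|^2)$.

Subtract the known polynomial $\|x(z)\|^2$ from the estimate of $x(z)^TQx(z)$. By (7), the result approximates $\|\bar u(z)\|^2$ within $O(\eta)(1+\|\bar u(z)\|^2)$, for all such $z$ at once. Multiplying by $f^2$ gives $\pi$. ∎

## Appendix D: Proof of Theorem 4

We use the following case of a result of Nayak and Wu [20, Corollary 1.2]. Suppose a string of signs has one of two given means $\mu_+,\mu_-\in[-1/2,1/2]$. Deciding which, with any constant success probability above $1/2$, takes $\Omega(1/|\mu_+-\mu_-|)$ quantum queries.

**1. Data with a two-dimensional description.** Choose $u,v,y_0\in\mathbb R^2$ and $q\ge0$. Let $\mathbf e_1=(1,0)^T$ and $q'=q(1-1/K)$. Define two $2\times2$ matrices by their columns:

$$
U_1=\big[\,u,\ \sqrt q\,\mathbf e_1\big],\qquad U_0=\big[\,u,\ \sqrt{K/(K-1)}\,v\big].
$$

Split fold $l$ into two equal row classes $(l,i)$, $i=1,2$. Give class $(l,i)$ the response $(y_0)_i$. Write $M=4(K-1)m$ and $\operatorname{cas}=\cos+\sin$. There are two kinds of columns.

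- For $j=1,2$ and $1\le k<K$, there is a class of $m$ columns whose entry in row class $(l,i)$ is $\kappa^{-1}\sqrt{8(K-1)}\,(U_1)_{ij}\operatorname{cas}(2\pi lk/K)$.
- For $j=1,2$, there is a class of $(K-1)m$ columns whose entry in row class $(l,i)$ is $\kappa^{-1}\sqrt8\,(U_0)_{ij}$.

All entries lie in $[-1,1]$ provided that

$$
u_i^2\le h/16,\qquad q\le h/16,\qquad |v_i|\le\kappa/4. \tag{9}
$$

Use the normalized indicator vectors of the classes as bases. The two kinds of entries of $\kappa A$ become $(U_1)_{ij}\operatorname{cas}(2\pi lk/K)/\sqrt K$ and $(U_0)_{ij}/\sqrt K$. We have

$$
\sum_{k=1}^{K-1}\operatorname{cas}(2\pi lk/K)\operatorname{cas}(2\pi l'k/K)=K\mathbf 1_{l=l'}-1 .
$$

So block $(l,l')$ of $\kappa^2AA^T$ is

$$
\mathbf 1_{l=l'}\,U_1U_1^T+\frac{Z}{K-1},\qquad Z:=vv^T-q'\mathbf e_1\mathbf e_1^T .
$$

At $s=\kappa$, the prediction on fold $l$ has the dual form

$$
\kappa^2P_lAA_{-l}^T(I+\kappa^2A_{-l}A_{-l}^T)^{-1}(I-P_l)y.
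$$

By symmetry, the solution of the linear system is the same on all $K-1$ training folds. Hence the predictions on the two row classes of every fold are

$$
\hat y_0=Z\big(I+uu^T+vv^T+(q/K)\mathbf e_1\mathbf e_1^T\big)^{-1}y_0, \tag{10}
$$

and

$$
E(\kappa)-1=\frac{-2\langle y_0,\hat y_0\rangle+(1-\omega)\|\hat y_0\|^2}{\|y_0\|^2+\omega\|\hat y_0\|^2}. \tag{11}
$$

**2. Hiding one parameter.** Below, one coordinate of $v$ is a parameter $\delta$ taking two values $\delta_\pm\in[-1,1]$, and $\|\hat y_0\|=O(1)$ at both. Let $E_\pm$ be the corresponding values of $E(\kappa)$. We claim that $\Omega(\kappa/|\delta_+-\delta_-|)$ queries are necessary

- for estimation, if $|E_+-E_-|\ge9\epsilon$ and $E_\pm\le3/2$;
- for selection from $\{0,\kappa\}$, if $E_\pm$ lie on opposite sides of $1$, at distance at least $4\epsilon$ from it.

The entries of $X$ that depend on $\delta$ all equal

$$
\mu=\sqrt{8K/(K-1)}\,\delta/\kappa\in[-1/2,1/2].
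$$

The comparisons below have slack, so we may move $\delta_\pm$ slightly to make $\mu_\pm$ rational. Take an unknown string of signs with mean $\mu_+$ or $\mu_-$. Replace each of these entries of $X$ by the sign at an independent, uniformly random position of the string. The positions are chosen in advance, so a query to the new matrix costs $O(1)$ queries to the string.

The change $\Xi$ in $X$ has independent centered entries bounded by $2$. In the expansion of $\mathbb E\operatorname{Tr}(\Xi^T\Xi)^2$, only terms with equal row indices or equal column indices survive. Therefore

$$
\mathbb E\,\big\|\Xi/\sqrt{NM}\big\|^4\le16(1/N+1/M).
$$

With probability at least $0.99$, the change in $A$ has norm $O(C_0^{-1/4}\epsilon/\kappa^4)$.

On matrices of norm at most one, $R$ and $G_l$ are $2\kappa^2$-Lipschitz functions of $A$. In the formula

$$
e=r+\kappa^2\sum_lP_lAG_lA^TP_lr,
$$

the sum is a block-diagonal matrix applied to $r$. So $e$ is $O(\kappa^4)$-Lipschitz in $A$, uniformly in $K$. For large $C_0$, the value $E(\kappa)$ thus changes by at most $\epsilon$.

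In the first case of the claim, a correct estimate is within $4\epsilon$ of $E_\pm$, and so identifies the mean of the string. In the second case, $|E(\kappa)-E(0)|\ge3\epsilon$. Since $E^*\le E(0)=1$, selection allows an excess of at most $2\epsilon$, so the selected candidate identifies the mean. The claim follows from the bound of Nayak and Wu.

**3. The case $h\ge64$.** Take

$$
q=h/16,\qquad \gamma=\sqrt{3+q/K},\qquad u=(2,1),\qquad v=(\gamma,\delta),\qquad y_0=(1,1).
$$

Condition (9) holds, because $\gamma^2\le3+\kappa^2/64\le\kappa^2/16$. The matrix inverted in (10) is

$$
\begin{pmatrix}2+2\gamma^2&2+\gamma\delta\\2+\gamma\delta&2+\delta^2\end{pmatrix}.
$$

Using $\gamma^2+q'=q+3$, we find

$$
\hat y_0=\frac{\big(\gamma(q+3)\delta-q'\delta^2,\ \ \gamma^2\delta^2\big)}{4\gamma^2-4\gamma\delta+(\gamma^2+2)\delta^2}.
$$

Put $\lambda=(q+3)/(4\gamma)$. Then $\lambda\ge1/2$, and

$$
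\lambda=\Omega\big(\min\{q,\sqrt{qK}\}\big)=\Omega(\nu).
$$

For small $\lambda|\delta|$, we have $\hat y_0=\lambda\delta\,\mathbf e_1+O(\lambda^2\delta^2)$. By (11),

$$
E(\kappa)=1-\lambda\delta+O(\lambda^2\delta^2),
$$

with absolute constants. For small $\epsilon_0$, the values $\delta_\pm=\pm5\epsilon/\lambda$ satisfy both conditions of the claim. Both tasks therefore need $\Omega(\kappa\nu/\epsilon)$ queries.

**4. The case $h<64$.** Now $\nu=\Theta(1)$. Take $u=0$, $v=(\delta,1)$ and $y_0=(1,0)$. Equation (10) gives

$$
\hat y_0=\frac{(\delta^2-2q',\ \delta)}{2+2q/K+\delta^2}.
$$

By (11), $\Psi:=E(\kappa)-1$ is a smooth function of $x=\delta^2$, $q$ and $1/K\in[0,1/2]$. At $x=q=0$,

$$
\Psi=0,\qquad \partial_x\Psi=-(3+\omega)/4,\qquad \partial_q\Psi=2(1-1/K).
$$

By compactness, there is an absolute constant $c_0\in(0,1)$ such that

$$
-2\le\partial_x\Psi\le-\tfrac12,\qquad \tfrac12\le\partial_q\Psi\le3
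\qquad\text{for }0\le x,q\le c_0 .
$$

For estimation, take $q=0$ and $\delta_\pm=\sqrt{c_0/2\pm9\epsilon}$. Then $|E_+-E_-|\ge9\epsilon$, $E_\pm\le1$ and $|\delta_+-\delta_-|=O(\epsilon)$. The claim gives $\Omega(\kappa/\epsilon)$, which completes (i).

For selection, take $q=c_0h/1000$, which satisfies (9). At $x=0$ we have $\Psi\in[q/2,3q]$, so $\Psi$ has a zero $x_*\in[q/4,6q]$. We may assume $h\ge C_0\epsilon$, since for $h>1$ this follows by taking $\epsilon_0\le1/C_0$. For large $C_0$,

$$
x_\pm:=x_*\pm8\epsilon\in[q/8,7q]\subset[0,c_0].
$$

At these two points, $\Psi$ has opposite signs and magnitude at least $4\epsilon$. With $\delta_\pm=\sqrt{x_\pm}$, we have $|\delta_+-\delta_-|=O(\epsilon/\sqrt h)$. The claim gives $\Omega(\kappa\sqrt h/\epsilon)$ queries. For $1<h<64$ this is $\Omega(\kappa\nu/\epsilon)$, which completes (ii). ∎
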